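# On the Maximum Mutual Information of Relu Networks with a Narrow Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foggo and Yu concluded that a relu network has the same maximum mutual information as a linear network with the same narrowest layer. We determine how far this value can be exceeded when the Frobenius budget $F$ is placed on the input-output Jacobian. Take $n$ standardized Gaussian inputs, $n$ outputs, unit noise, and a hidden layer of width $k$. The linear value $\frac k2\log(1+F/k)$ is then replaced by
$$n\,\operatorname{arcsinh}\frac{\sqrt{kF}}{2n}.$$
This is always an upper bound, and we construct networks attaining it asymptotically whenever $k$, $n/k$ and $F/k$ tend to infinity. For every input covariance and every $k\ge2$, we determine the maximum up to absolute constant factors.

## 1 Introduction

The mutual information $I(X;Z)$ between an input and its noisy representation measures how much the representation retains. Its supremum over a family of networks is the maximum mutual information (MMI) of that family. Foggo and Yu [1] computed it by water-filling for linear networks with Gaussian input. Their Theorem 6 asserts the same formula for multilayer relu networks, so that a layer of width $k$ passes at most $k$ principal components.

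We show that the linear value is exact for $k=1$, but can be exceeded by an unbounded factor for every $k\ge2$. A narrow layer limits how many directions of the output can move at one time. It does not limit how many can hold information. Our networks exploit this by quantizing the input in many blocks, of which only about $k$ are between two codewords at a typical input.

Kaufman [2] showed that a map of Jacobian rank one can have a two-dimensional image; see also [3]. Autoencoders that succeed outside a small set are studied in [4], and the distinction between Jacobian rank and layer width in [5]. These works do not compute mutual information. The standard upper bounds from the Gaussian Poincaré inequality do not involve $k$, and we know of no earlier lower bound above the linear value.

## 2 Notation, Background, and Motivation

Let $X\sim\mathcal N(0;\Sigma_x)$ in $\mathbb R^{N_0}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_{N_0}>0$. Let $Z=f(X)+\eta\in\mathbb R^{N_K}$, where $\eta$ is independent standard Gaussian noise. For noise variance $\sigma^2$, replace $F$ by $F/\sigma^2$ throughout. Put $n=\min(N_0,N_K)$. We write $H$ for differential entropy, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms.

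The multilayer argument in [1] constrains $\|W_K\cdots W_1\|_F^2$. Read literally, this does not bound the information of a relu network: $x\mapsto t\,\mathrm{relu}(x)+t\,\mathrm{relu}(-x)$ has weight product zero for every $t$. We therefore constrain the product with the inactive units deleted, which is the Jacobian $Df$. The two constraints agree for linear networks, and the second is the one penalized in contractive autoencoders [6]. Define
$$\mathrm{MMI}_k(F)=\sup I(X;Z)$$
over relu networks with a hidden layer of width at most $k$ and $\|Df\|_F^2\le F$ almost everywhere. The depth and the other hidden widths are free. Our upper bounds need the budget only on average.

We use three results on optimal transport.

* **(T1)** [7, Theorem 3.1] For laws with finite second moments, $W_2^2(\mu,\nu)\le4\sup\int\chi\,d(\nu-\mu)$, where $\chi$ ranges over functions with 1-Lipschitz gradient.
* **(T2)** [8] If $e^{-V}$ is a smooth density with finite second moment and $\nabla^2V\preceq Id$, its Brenier map to the standard Gaussian is 1-Lipschitz.
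* **(T3)** [9, Theorem B] Among maps sending the standard Gaussian to a given law with finite second moment, the Brenier map has the least nuclear total variation. That variation is the maximal correlation with a standard Gaussian. Thus, for Lipschitz $f$ and any coupling of standard Gaussian vectors $G,G'$,
$$\mathbb E\langle G',f(G)\rangle\le\mathbb E\|Df(G)\|_*.$$
Unequal dimensions are handled by padding.

Result (T3) is from a recent preprint. It is used only for the sharp upper bound in Theorem 1.

Call a map *PL* if it is continuous and piecewise affine with finitely many pieces. We use three standard facts.

* **(P1)** Every PL map is a relu network [10].
* **(P2)** For compact $E$ and $w>0$, there is a $2/w$-Lipschitz PL function into $[0,1]$ that equals 1 on $E$ and vanishes at distance at least $w$ from $E$. To obtain it, approximate the distance to $E$ by $\min_y\max_u\langle u,x-y\rangle$ over finite nets, then rescale and clip.
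* **(P3)** If $h,f$ are bounded PL maps and $h(x)$ determines $f(x)$, then $f=g\circ h$ with $g$ PL. Indeed, the image of $(h,f)$ is a compact polyhedron and a graph, and a PL map on a compact polyhedron extends to the whole space.

A large bias lets a bounded map pass through a relu layer. So a bounded PL map is admissible if it meets the budget and is determined by $k$ bounded PL functions.

## 3 The MMI Bottleneck and the Nuclear Norm

A layer of width $k$ forces $\operatorname{rank}Df\le k$, and hence
$$\|Df\|_*\le\sqrt{kF}.\tag{1}$$
Our upper bounds use the layer only through (1). The constructions will show that little is lost by this.

**Lemma 1.** *Let $G$ be standard Gaussian in $\mathbb R^d$, let $f:\mathbb R^d\to\mathbb R^m$ be Lipschitz, and put $A=\mathbb E\|Df(G)\|_*$. Then*

*(a) $I(G;f(G)+\eta)\le\min\{\frac12\mathbb E\|Df(G)\|_F^2,\ 7A\}$;*

*(b) $I(G;f(G)+\eta)\le m\operatorname{arcsinh}(A/2m)$.*

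Part (a) is proved without (T3). All lemmas are proved in the appendix.

Our first lower bound places $\lfloor k/2\rfloor$ decision trees in parallel. A tree can be drawn in the plane, so each needs only two neurons of the narrow layer.

**Lemma 2.** *Let $2\le k<r\le n$. Suppose $v_i=kF\lambda_i/(6r^2)\ge1$ for all $i\le r$, and put $S=\frac12\sum_{i\le r}\log v_i$. Then*
$$\mathrm{MMI}_k(F)\ge S-2r\log(2+S/r)-10r.$$

## 4 Narrow Relu Networks with Standardized Input

To reach the exact constant, we can afford only one neuron per moving direction, instead of two. Call a coordinate of $z\in[0,1]^M$ *fractional* if it lies in $(0,1)$. One neuron per fractional coordinate suffices when their number is nearly known.

**Lemma 3.** *For integers $0\le j\le p$ and any $M$, there is a PL map $h:[0,1]^M\to\mathbb R^{p+2j+2}$ that is injective on the set of points having between $p-j$ and $p$ fractional coordinates.*

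We also need a quantizer whose codewords form a good channel code. We use the Poisson codebook of Li and El Gamal [11] and the matching argument of Li and Anantharam [12].

Fix $\delta\in(0,1)$ and $\gamma>\delta^{-1/2}$. Let $(c_i,t_i)$ be a Poisson process on $\{c\in\mathbb R^d:|c|^2\le2d\}\times(0,\infty)$ with intensity $\mathcal N(0;(1-\delta)Id)\otimes dt$. Define *scores* and *gaps* by
$$s_i(x)=-\frac{|x-c_i|^2}{2\delta}-\log t_i,\qquad u_i(x)=\max_l s_l(x)-s_i(x).$$

**Lemma 4.** *Let $G$ be an independent standard Gaussian vector. Let $c,c'$ be the codewords with the highest and second highest scores at $G$, and let $\nu(t)=\#\{i:u_i(G)\le t\}$.*

*(a) The process $\nu$ is independent of $(c,c')$, and $\mathbb P(\nu(t)=l)=e^{-t}(1-e^{-t})^{l-1}$ for $l\ge1$.*

*(b) As $d\to\infty$, $|G-c|^2/d\to\delta$ and $|c-c'|^2/d\to2\delta(1-\delta)$ in probability.*

*(c) There is a decoder that, given the codebook and $\gamma c+\eta$, returns a codeword equal to $c$ with probability tending to 1.*

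**Theorem 1.** *Let $\Sigma_x=Id$ and $N_0\ge N_K=n$. For all $k$ and $F$,*
$$\mathrm{MMI}_k(F)\le n\,\operatorname{arcsinh}\frac{\sqrt{kF}}{2n}.$$
*The ratio of the two sides tends to 1 along every sequence on which $k$, $n/k$ and $F/k$ tend to infinity.*

**Proof.** The inequality follows from (1) and Lemma 1(b). For the lower bound we prove the following.

*Claim. Fix $R>0$ and $a>2\sinh R$. If $k\to\infty$, $r/k\to\infty$, $r\le n$ and $\sqrt{kF}\ge ar$, then $\liminf\mathrm{MMI}_k(F)/r\ge R$.*

Put $\delta=e^{-2R}$. Since $\delta^{-1/2}(1-\delta)=2\sinh R$, we can choose $\gamma>\delta^{-1/2}$ with $a'=\gamma(1-\delta)<a$. Fix a small $\epsilon>0$. Limits are taken with $\epsilon$ fixed, and constants in $O(\cdot)$ depend only on $\delta$ and $\gamma$. Set
$$B=\lfloor(1-\sqrt\epsilon)k/\epsilon\rfloor,\qquad d=\lfloor r/B\rfloor,\qquad\Delta=2\sqrt2/\delta.$$
Then $B,d\to\infty$ and $Bd/r\to1$. We use $Bd$ inputs and outputs, split into $B$ blocks of size $d$.

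*Step 1: a continuous quantizer.* Draw an independent codebook for each block $b$, and write $c_b,c_b',\nu_b$ for the quantities of Lemma 4 at $X_b$. Keep a fixed finite number of points from each codebook, those with the smallest $t_i$. Choose the number so that, with probability $1-o(1)$, all codewords of gap at most $\epsilon+\Delta$ at $X$ are kept in all blocks.

The gaps in these finite codebooks are PL and $\Delta\sqrt d$-Lipschitz. Put
$$z_{b,i}(x)=(1-u_{b,i}(x_b)/\epsilon)_+,\qquad f_b(x)=\gamma\sum_i\pi_{b,i}\,c_{b,i},$$
where $\pi_b$ is the Euclidean projection of $z_b$ onto the probability simplex (the sparsemax of [13]). Since $\max_i z_{b,i}=1$, the vector $\pi_b$ is supported on the nonzero entries of $z_b$. In particular, $(1,t)$ projects to $(1-t/2,t/2)$.

At almost every point where $z_b$ has $l$ nonzero entries, it follows that
$$\|Df_b\|_F\le\begin{cases}0,&l=1,\\ \gamma|c_{b,i}-c_{b,i'}|^2/(2\delta\epsilon),&l=2,\text{ with entries }i,i',\\ O(ld/\epsilon),&\text{in general.}\end{cases}\tag{2}$$
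For the last case, the matrix of these $l$ codewords has norm at most $\sqrt{2ld}$, the projection is 1-Lipschitz, and $\|Dz_b\|_F\le\Delta\sqrt{ld}/\epsilon$.

*Step 2: the typical behavior is stable.* Call $x$ *good* if the following hold on the open ball of radius $d^{-1/2}$ about $x$:

1. Everywhere, $z$ has between $B\epsilon(1-C\epsilon)$ and $B\epsilon(1+C\epsilon)$ fractional coordinates.
2. Almost everywhere, $\|Df\|_F^2\le(a'^2+C\epsilon)Bd^2/\epsilon$.

We show that $X$ is good with probability $1-o(1)$, for a suitable $C=O(1)$.

Let $|x'-X|<d^{-1/2}$. Between $X$ and $x'$, the gaps of block $b$ move by at most $\Delta_b=\Delta\sqrt d\,|x'_b-X_b|$, and $\sum_b\Delta_b^2\le\Delta^2$. So at most $\Delta^2/\epsilon^4$ blocks have $\Delta_b>\epsilon^2$. By Lemma 4(a), $\max_b\nu_b(\epsilon+\Delta)\le B^{1/4}$ with probability $1-o(1)$. These exceptional blocks therefore affect the counts below by $o(B)$, and $\|Df\|_F^2$ by $o(Bd^2)$.

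In every other block, the number of fractional coordinates at $x'$ lies between
$$\nu_b(\epsilon-2\epsilon^2)-\nu_b(\epsilon^2)\quad\text{and}\quad\nu_b(\epsilon+\epsilon^2)-1.$$
Since $\mathbb E\nu_b(t)=e^t$, both have mean $\epsilon+O(\epsilon^2)$. Writing $l_b=\nu_b(\epsilon+\epsilon^2)$, (2) also gives
$$\frac{\epsilon^2}{d^2}\|Df_b(x')\|_F^2\le\Big(\frac{\gamma|c_b-c_b'|^2}{2\delta d}\Big)^2\mathbf 1_{l_b=2}+O(l_b^2)\mathbf 1_{l_b\ge3}.$$
By Lemma 4 and the bound $|c_b-c_b'|^2\le8d$, the right side has mean $a'^2\epsilon+O(\epsilon^2)+o(1)$.

These three bounding variables do not depend on $x'$. They are independent across blocks, with variances bounded uniformly in $d$. Chebyshev's inequality now shows that $X$ is good with probability $1-o(1)$.

*Step 3: removing the other inputs.* The good set is closed. Intersect it with a ball containing $X$ with probability $1-o(1)$, and let $\psi$ be the function given by (P2) with $w=d^{-1/2}$.

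Let $m(s,y)$ interpolate the product $sy$ on a fine regular triangulation of $[0,1]\times Q$, where $Q$ is a box containing the range of $f$. Then $m(0,y)=0$ and $m(1,y)=y$, and we may take the derivative of $m$ within $\epsilon$ of that of $sy$. Our network is $\tilde f=m(\psi,f)$.

It vanishes where $\psi=0$. Elsewhere, property 2 and $|f|\le\gamma\sqrt{2Bd}$ give, almost everywhere,
$$\|D\tilde f\|_F\le(1+\epsilon)\|Df\|_F+O(d\sqrt B)\le\big(a'+O(\sqrt\epsilon)\big)\frac{r}{\sqrt k}.$$
This is at most $\sqrt F$ when $\epsilon$ is small.

Take $h$ from Lemma 3 with $p=\lfloor B\epsilon(1+C\epsilon)\rfloor$ and $j=\lceil2CB\epsilon^2\rceil$. By property 1, $h(z)$ determines $z$ wherever $\psi>0$. Hence $(\psi,h(z))$ determines $\tilde f$ everywhere. Its dimension is at most $B\epsilon(1+5C\epsilon)+5$, which is at most $k$ for small $\epsilon$ and large $k$. So $\tilde f$ is admissible for every choice of codebooks.

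*Step 4: the information.* Apply the decoder of Lemma 4(c) to each block of $Z=\tilde f(X)+\eta$. If $\psi(X)=1$, $\nu_b(\epsilon)=1$ and $c_b$ was kept, then $Z_b=\gamma c_b+\eta_b$. The decoder thus returns $c_b$ with probability at least $1-\epsilon-o(1)$.

Its output always has norm at most $\sqrt{2d}$. By Lemma 4(b) and Cauchy-Schwarz, it estimates $X_b$ with mean squared error per coordinate at most $\delta+O(\sqrt\epsilon)+o(1)$. Fix codebooks for which this holds on average over the blocks. The Gaussian rate-distortion bound gives
$$I(X;Z)\ge-\frac{Bd}{2}\log\big(\delta+O(\sqrt\epsilon)+o(1)\big).$$
Letting $\epsilon\to0$ proves the claim.

*Step 5: all regimes.* Passing to a subsequence, assume $\sqrt{kF}/n\to a_\infty\in[0,\infty]$.

If $0<a_\infty<\infty$, apply the claim with $r=n$ and let $2\sinh R$ increase to $a_\infty$.

If $a_\infty=0$, take $r=\lfloor\sqrt{kF}/a\rfloor$. Eventually $r\le n$, and $r/k\to\infty$ because $F/k\to\infty$. The claim gives $(R/a-o(1))\sqrt{kF}$, and $R/a$ can be made arbitrarily close to $1/2$.

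If $a_\infty=\infty$, Lemma 2 with $r=n$ gives $(1-o(1))\,n\log(\sqrt{kF}/n)$.

Each of these matches the upper bound. ∎

Two consequences stand out. First, when input and output dimensions are plentiful, the MMI is asymptotic to $\frac12\sqrt{kF}$, a power of the budget instead of its logarithm. Second, throughout the regime of Theorem 1, the linear value $\frac k2\log(1+F/k)$ is a vanishing fraction of the truth.

## 5 Narrow Relu Networks with General Covariance

We now allow any covariance and any dimensions, at the price of constant factors. For $1\le r\le n$, define
$$b_r=\frac{F\min(k,r)}{r^2},\qquad\Phi_r(F)=\frac12\sum_{i=1}^r\log(1+b_r\lambda_i),\qquad\Phi(F)=\max_{r\le n}\Phi_r(F).$$
Here $\Phi_r$ is the information of the linear map that scales the first $r$ principal components by $\sqrt{b_r}$. This is the largest common gain allowed by the budget together with (1).

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for all $\Sigma_x$, $N_0$, $N_K$, $F$ and all $k\ge2$,*
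$$c_0\,\Phi(F)\le\mathrm{MMI}_k(F)\le42\,\Phi(F).$$
*With everything except $F$ fixed, $\mathrm{MMI}_k(F)=\frac n2\log F+O(\log\log F)$ as $F\to\infty$.*

**Proof.** *Upper bound.* For $\theta>0$, write $X=U+V$ with independent Gaussian summands, where $V$ has the eigenvectors of $\Sigma_x$ and variances $\min(\lambda_i,\theta)$. Then
$$I(U;Z)\le I(U;X)=\tfrac12\sum_i\log^+(\lambda_i/\theta).$$
Multiplying the noise by $s\ge1$ lowers $I(X;Z\mid U)$ by at most $N_K\log s$, because it cannot lower the output entropy. Choose $\theta/s^2=1/b_r$ and apply Lemma 1(a) conditionally on $U$. Since $\min\{F/b_r,\sqrt{kF/b_r}\}=r$, we obtain
$$I(X;Z)\le\tfrac12\sum_i\log^+(\lambda_i/\theta)+N_K\log s+7r.\tag{3}$$

Let $r_*$ be the largest $r\le n$ with $b_r\lambda_r\ge1$. Use (3) with

* $r=r_*+1$ and $s=1$, if $r_*<n$;
* $r=n$ and $s=1$, if $r_*=n=N_0$;
* $r=n$ and $\theta=\lambda_n$, if $r_*=n=N_K$.

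In each case,
$$I(X;Z)\le\Phi_{r_*}+14r_*\le42\,\Phi_{r_*},\tag{4}$$
because $\Phi_{r_*}\ge\frac{r_*}2\log2$. If no such $r$ exists, put $r_*=1$. Then $F\lambda_1<1$, and Lemma 1(a) gives $I(X;Z)\le F\lambda_1/2\le42\,\Phi_1$.

This argument used only the budget and (1). It therefore applies to the linear maps defining $\Phi_r$, and shows also that $\Phi\le42\,\Phi_{r_*}$.

*Lower bound.* For $r\le k$ we have $\mathrm{MMI}_k(F)\ge\Phi_r(F)$. To see this, clip the $r$ outputs of the linear map to a growing interval and use lower semicontinuity of mutual information.

Let $L=6e^{72}$, and let $r$ be the index $r_*$ for the budget $F/L$. Concavity of the logarithm gives
$$\Phi(F)\le L\,\Phi(F/L)\le42L\,\Phi_r(F/L).$$
If $r\le k$, we are done. Otherwise $b_r\lambda_r\ge L$ at budget $F$, so $S/r\ge36$ in Lemma 2. That lemma then gives
$$\mathrm{MMI}_k(F)\ge S/2\ge\Phi_r(F/L)/2.$$

The last assertion follows from (4) together with Lemma 2 at $r=n$, or with the linear bound if $k\ge n$. ∎

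Thus, up to constants, a relu network performs like a linear one whose rank constraint has been relaxed to (1). At large $F$, two neurons already give the slope $n/2$ of a network with no narrow layer.

The hypothesis $k\ge2$ is necessary. If $k=1$, parametrize the curve after the narrow layer by arc length. Then $f=g\circ h$, where $g$ is 1-Lipschitz and the scalar $h$ satisfies $|\nabla h|=\|Df\|_F$. A 1-Lipschitz map cannot increase the information sent through standard Gaussian noise [14, Theorem 1.7], and $\operatorname{Var}h(X)\le\lambda_1F$ by the Poincaré inequality. Hence $\mathrm{MMI}_1(F)=\frac12\log(1+\lambda_1F)$, as in [1].

## 6 Conclusion

Under a Jacobian budget, the narrowest-layer formula holds at width one and fails in general at every larger width. Theorem 1 gives its replacement asymptotically, with the exact constant. Theorem 2 gives it up to constant factors for every Gaussian input.

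We have not optimized $c_0$, and the exact value at fixed $k\ge2$ remains open. Our networks may have very wide layers and large weights on both sides of the narrow layer. Bounding each weight matrix separately is a different problem, to which our lower bounds do not apply.

## Appendix: Proofs of Lemmas

### Proof of Lemma 1

Write $Y=f(G)+\eta$.

**(a)** The first bound is standard: $I(G;Y)\le\frac12\operatorname{Tr}\operatorname{Cov}f(G)$, and the Poincaré inequality applies.

For the second, put $\kappa=4/3$ and let $G'$ be an independent copy of $G$. Let $\mu$ and $\nu$ be the laws of $(\kappa G,f(G))$ and $(\kappa G',f(G))$. The vectors
$$G_\theta=G\cos\theta+G'\sin\theta,\qquad G'_\theta=-G\sin\theta+G'\cos\theta$$
are independent, and $G=G_\theta\cos\theta-G'_\theta\sin\theta$. For smooth $\chi$ with $\|\nabla^2\chi\|_{op}\le1$, Gaussian integration by parts in $G'_\theta$ gives
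$$\frac d{d\theta}\mathbb E\chi(\kappa G_\theta,f(G))=-\kappa\sin\theta\;\mathbb E\operatorname{Tr}\big(\nabla^2_{12}\chi\cdot Df(G)\big),$$
where $\nabla^2_{12}\chi$ is the mixed block of the Hessian. The right side has absolute value at most $\kappa A\sin\theta$.

Integrate over $[0,\pi/2]$ and remove the smoothness assumption by mollification. Then (T1) gives $W_2^2(\mu,\nu)\le4\kappa A$.

By convexity of relative entropy, the divergence between $\mu$ and $\nu$ after adding standard Gaussian noise is at most $W_2^2(\mu,\nu)/2$. This divergence is $I(U;Y)$, where $U=\kappa G+\eta'$ with fresh standard noise $\eta'$. Hence $I(U;Y)\le8A/3$.

Now $I(G;Y)=I(U;Y)+I(G;Y\mid U)$, and given $U$ the vector $G$ is Gaussian with covariance $(3/5)^2Id$. Repeat the argument conditionally. Each repetition multiplies the averaged nuclear norm by $3/5$, and the remaining conditional information tends to zero by the first bound. Therefore
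$$I(G;Y)\le\frac{8A}3\sum_{j\ge0}(3/5)^j=\frac{20A}3.$$

**(b)** The density $e^{-V}$ of $Y$ satisfies $\nabla^2V(y)=Id-\operatorname{Cov}(f(G)\mid Y=y)\preceq Id$. By (T2), its Brenier map $T$ to the standard Gaussian is 1-Lipschitz. Write the eigenvalues of $DT(Y)$ as $e^{-t_i}$, with $t_i\ge0$. The change of variables formula gives
$$I(G;Y)=H(Y)-H(\eta)=\mathbb E\sum_it_i.$$
Gaussian integration by parts, first in $\eta$ and then in $T(Y)$, gives
$$\mathbb E\langle T(Y),\eta\rangle=\mathbb E\sum_ie^{-t_i},\qquad\mathbb E\langle T(Y),Y\rangle\ge\mathbb E\sum_ie^{t_i}.$$
For the inequality, $T^{-1}$ is the gradient of a convex function, whose distributional Laplacian dominates its pointwise Laplacian. Subtracting, and using (T3) and the convexity of $\sinh$ on $[0,\infty)$,
$$A\ge\mathbb E\langle T(Y),f(G)\rangle\ge2\,\mathbb E\sum_i\sinh t_i\ge2m\sinh\frac{I(G;Y)}m.\qquad∎$$

### Proof of Lemma 2

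We first treat one block. Let $V\sim\mathcal N(0;\operatorname{diag}(v_1,\dots,v_d))$ with all $v_i\ge1$. Put $S_0=\frac12\sum_i\log v_i$ and $\Lambda=2+S_0/d$. We construct a bounded PL map $f:\mathbb R^d\to\mathbb R^d$, factoring through $\mathbb R^2$, such that
$$\|Df\|_F\le d,\qquad I(V;f(V)+\eta)\ge S_0-2d\log\Lambda-10d.\tag{5}$$
The random partitions and their telescoping estimate follow [15, 16].

*Partitions.* Let $V'=V/(80\Lambda^2)$ have law $\mu$, and put $\alpha=1/(5d\Lambda^2)$. Write $\mu(x,\rho)$ for the measure of the ball of radius $\rho$ about $x$. Symmetry of the ball and Jensen's inequality give
$$\mu(x,\sqrt d)\ge e^{-x^T\operatorname{Cov}(V')^{-1}x/2}\,\mu(0,\sqrt d).$$
Also $\mu(0,\sqrt d)\ge\prod_i\mathbb P(|V_i'|\le1)\ge e^{-d-S_0}$. Thus
$$-\mathbb E\log\mu(V',\sqrt d)\le d\Lambda.\tag{6}$$

Let $\rho_j=2^{j+\theta}\sqrt d$ for $j\ge1$, with $\theta$ uniform on $[0,1]$. Draw independent centers $\xi_1,\xi_2,\dots$ from $\mu$, and define the *cores*
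$$C_{j,i}=\{x:|x-\xi_i|\le(1-\alpha)\rho_j,\ \ |x-\xi_l|\ge(1+\alpha)\rho_j\text{ for all }l<i\}.$$
Distinct cores of level $j$ are at distance at least $2\alpha\rho_j$.

Consider the first center within $(1+\alpha)\rho_j$ of a given $x$. It shows that, given $\theta$, the probability that $x$ misses every core of level $j$ is
$$1-\frac{\mu(x,(1-\alpha)\rho_j)}{\mu(x,(1+\alpha)\rho_j)}\le\log\frac{\mu(x,(1+\alpha)\rho_j)}{\mu(x,(1-\alpha)\rho_j)}.$$
Summing over $j$ and averaging over $\theta$ gives an integral over $j+\theta\in[1,\infty)$. It telescopes to at most
$$\log_2\frac{1+\alpha}{1-\alpha}\cdot\log\frac1{\mu(x,\sqrt d)}\le4\alpha\log\frac1{\mu(x,\sqrt d)}.$$
By (6), we can fix $\theta$ and the centers so that $V'$ misses some level with probability at most $4/(5\Lambda)$.

Take $J$ large and keep finitely many cores at each level $j\le J$. We can arrange that the following event $E$ has probability at least $1-1/\Lambda$: $|V'|\le\rho_{J+1}$, and $V'$ lies in a kept core at every level $j\le J$.

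*The tree.* The root is the closed ball of radius $\rho_{J+1}$. The nodes of level $j$ are the nonempty intersections of a node of level $j+1$ with a kept core of level $j$. Pick a point $p_v$ in each node $v$, and write $v^-$ for its parent. For $v$ of level $j$, we have $|p_v-p_{v^-}|\le4\rho_j$.

By (P2), there is a $4/(\alpha\rho_j)$-Lipschitz PL function $\phi_v$ into $[0,1]$ that equals 1 within distance $\alpha\rho_j/2$ of $v$ and vanishes at distance at least $\alpha\rho_j$. At most one function of each level is positive at any point, and $\phi_v>0$ forces $\phi_{v^-}=1$. (The root has $\phi=1$.) So the positive functions follow a path from the root, and only the last can be fractional.

Define
$$g(x)=p_{\rm root}+\sum_{v\ne\rm root}\phi_v(x)(p_v-p_{v^-}).$$
Then $\|Dg\|_F\le16/\alpha$ almost everywhere. Replace the points $p_v$ in this formula by the vertices of a planar straight-line drawing of the tree. The result is a bounded PL map into $\mathbb R^2$ that determines $g$. Hence $f(x)=g(x/(80\Lambda^2))$ factors through $\mathbb R^2$ and satisfies $\|Df\|_F\le d$.

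*The information.* Put $Y=f(V)+\eta$. On $E$ we have $|V'-g(V')|\le2\rho_1\le8\sqrt d$, so
$$H(V'\mid Y,E)\le\tfrac d2\log(2\pi e\cdot65).$$
Since $\mathbb P(E)\ge1/2$, the density of $V'$ given $E$ is at most twice its unconditional maximum. Thus
$$H(V'\mid E)\ge S_0-d\log(80\Lambda^2)+\tfrac d2\log2\pi-\log2.$$
It follows that $I(V;Y\mid E)\ge S_0-2d\log\Lambda-8d$. The event $E$ is determined by $V$, so $I(V;Y)\ge(1-1/\Lambda)I(V;Y\mid E)$. As $S_0/\Lambda\le d$, this proves (5).

*Parallel blocks.* Scale the first $r$ principal components of $X$ by $\sqrt{kF/(6r^2)}$. Split them into $q=\lfloor k/2\rfloor\ge k/3$ blocks of sizes $d_b\le2r/q$, and apply (5) to each. The total width is $2q\le k$. The budget holds because $\sum_bd_b^2\le6r^2/k$. Information adds over independent blocks, and concavity of the logarithm gives the stated bound. ∎

### Proof of Lemma 3

A face $\varphi$ of the cube has free coordinates and fixed coordinates, the latter with values $\varphi_t\in\{0,1\}$. For each face with $p-j\le\dim\varphi\le p$, define the PL weight
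$$\omega_\varphi(z)=\Big(\min_{t\text{ free}}\min(z_t,1-z_t)-\max_{t\text{ fixed}}|z_t-\varphi_t|\Big)_+.$$
An empty minimum is $1/2$ and an empty maximum is $0$.

Suppose $\omega_\varphi(z)>0$. Then the free coordinates are fractional and strictly farther from $\{0,1\}$ than all the others. The fixed values are obtained from $z$ by rounding. So at most one face of each dimension has positive weight, and at most $j+1$ weights are nonzero.

Using Vandermonde vectors, choose $q_\varphi\in\mathbb R^{2j+2}$ so that any set of at most $2j+2$ of them is independent. Likewise choose a $p\times M$ matrix $P$ in which any set of at most $p$ columns is independent. Put
$$h(z)=\Big(\sum_\varphi\omega_\varphi(z)q_\varphi,\ Pz\Big).$$

The first component determines all the weights. If $z$ has between $p-j$ and $p$ fractional coordinates, the smallest face containing $z$ has positive weight, and it has the largest dimension among such faces. So the first component identifies this face. The matrix $P$ is injective on it, so the second component determines $z$. ∎

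### Proof of Lemma 4

Let $C\sim Q=\mathcal N(0;(1-\delta)Id)$, and realize $G$ as $C$ plus independent $\mathcal N(0;\delta Id)$ noise. Let $\ell(\cdot,x)$ be the density, relative to $Q$, of $C$ given $G=x$. Maximizing $s_i(x)$ is the same as minimizing $\tau_i=t_i/\ell(c_i,x)$, and the gaps are $\log(\tau_i/\tau_{\min})$.

Given $G=x$, the mapping theorem shows that the $\tau_i$ form a Poisson process of rate $\beta(x)=\mathbb P(|C|^2\le2d\mid G=x)$. Its marks $c_i$ are independent, with the law of $C$ given $G=x$ and $|C|^2\le2d$.

**(a)** The law of the ordered gaps does not depend on $x$ or on the marks. Given $\tau_{\min}$, the count $\nu(t)-1$ is Poisson with mean $\beta\tau_{\min}(e^t-1)$. Since $\beta\tau_{\min}$ is standard exponential, averaging gives the geometric law.

**(b)** We have $\mathbb E\beta(G)\to1$. So conditioning the marks to lie in the ball changes the law of $(G,c,c')$ by $o(1)$ in total variation. Without that conditioning, $G-c\sim\mathcal N(0;\delta Id)$ and $c-c'\sim\mathcal N(0;2\delta(1-\delta)Id)$. The law of large numbers applies.

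**(c)** Let $\ell'(\cdot,y)$ be the density, relative to $Q$, of $C$ given $\gamma C+\eta=y$. On input $Y=\gamma c+\eta$, return the codeword minimizing $t_i/\ell'(c_i,Y)$.

Given $G$, $\eta$ and the point of highest score, the other points form a Poisson process with intensity at most $Q\otimes dt$. The expected number of them that the decoder prefers to $c$ is therefore at most
$$\tau_{\min}\,\ell(c,G)/\ell'(c,Y).$$
The variables $\tau_{\min}$ are bounded in probability. As in (b), in probability,
$$\tfrac1d\log\ell(c,G)\to\tfrac12\log\tfrac1\delta,\qquad\tfrac1d\log\ell'(c,Y)\to\tfrac12\log\big(1+\gamma^2(1-\delta)\big).$$
The second limit is larger because $\gamma^2>1/\delta$. The conditional error probability thus tends to zero in probability, and so does its mean. ∎
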